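\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\sA}{\mathsf{A}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sNr}{\mathsf{N_r}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bphi}{\boldsymbol{\phi}}
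\newcommand{\gs}{g_{\Sigma}}
\allowdisplaybreaks

\begin{document}

\title{Secure Gradient Coding with Uncoded Groupwise Keys: Exact Worst-Case Communication and Key Rates under Stragglers and Collusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A user wants the sum of $\sK$ gradients from any $\sNr$ of $\sN$ servers and must learn nothing more. Each dataset is stored at $\sM$ or more servers, where $\sN-\sNr<\sM<\sN$, and every group of $\sS$ servers shares an independent key. You et al.\ gave a scheme for $\sS\ge\sN-\sNr+2$ that does not treat collusion and is optimal within a factor of $2$. This paper determines the optimal communication cost and key size, in the worst case over data assignments, for every $\sS$ and every number $\sT$ of servers that collude with the user. Let $\sA=\max\{\sN-\sT,\sM+1\}$. For $2\le\sS\le\sA$, a multivariate polynomial code attains a closed-form pair of rates on every assignment. For $\sK\ge\binom{\sA}{\sM}$, a converse that covers nonlinear schemes shows that neither rate can be lowered in the worst case and that all other $\sS$ are infeasible there. When there are no stragglers and no colluders, we also determine the optimal communication cost of each individual assignment by a linear program.
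\end{abstract}

\section{Introduction}

In distributed training, many servers compute partial gradients and a user adds them up. Gradient coding~\cite{tandon} replicates the datasets so that the user need not wait for slow servers. Replication can also shorten the messages~\cite{ye}, and the optimal length under linear coding is known for arbitrary data assignments~\cite{jahani}.

Secure gradient coding~\cite{wan22} asks in addition that the messages reveal only the sum. The keys in~\cite{wan22} may be arbitrarily correlated, which in general calls for a trusted dealer. Uncoded groupwise keys avoid the dealer: they are independent, and each belongs to one group of $\sS$ servers. Zhao and Sun~\cite{zhao} found the rate region of secure summation with such keys and with collusion, when there is no replication and no straggling. Two-round aggregation with dropouts, again without replication, is studied in~\cite{wan24,wan23,zhang25}. Replication and collusion appear together in the hierarchical model of~\cite{zhang26}, whose keys are coded from a common source.

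You, Wan, Zhang, Huang, Qiu and Caire~\cite{you} introduced uncoded groupwise keys into gradient coding. For $\sS\ge\sN-\sNr+2$ they gave a scheme for every assignment with replication at least $\sM$. Its cost meets the non-secure optimum if $\sS>\sM$ and is at most twice that optimum otherwise. This leaves open the true optimum for $\sS\le\sM$, the case of smaller groups, and the effect of collusion. Collusion matters most when groups are small, because a colluding server discloses every key that it holds.

\subsection{Main Contributions}
We extend the model of~\cite{you} by letting up to $\sT$ servers collude with the user. The original problem is the case $\sT=0$. Let $\sA=\max\{\sN-\sT,\sM+1\}$ and assume $\sN-\sNr<\sM<\sN$.
\begin{itemize}
\item For $2\le\sS\le\sA$ we give a scheme for every assignment (Theorem~\ref{thm:ach}). It extends the main theorem of~\cite{you} to every $\sT$ and removes the condition $\sS\ge\sN-\sNr+2$.
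\item For $\sK\ge\binom{\sA}{\sM}$ we prove that its communication cost and key size are both exactly optimal in the worst case over assignments, and that no other $\sS$ is feasible in the worst case (Theorem~\ref{thm:conv}).
\item For $\sT=0$ and $\sNr=\sN$ we find the optimal communication cost of every fixed assignment (Theorem~\ref{thm:lp}). It can be strictly below the cost in~\cite{you}.
\end{itemize}

The main step is a code of length $\sN$ whose parity checks involve only $\sS$ servers each, and in which the checks inside \emph{any} $\sA$ servers already describe the code on those servers. The checks must be highly dependent, so the generic coefficients used in~\cite{you} do not provide it. For $\sS=2$ the code is the bivariate polynomial code of verifiable secret sharing~\cite{bgw,vss}. For $\sA=\sM+1$ its dimensions are, up to a factor $\sS!$, those of the determinant codes of Elyasi and Mohajer~\cite{elyasi}. These two cases guided the general construction. As in~\cite{you}, we fix the key coefficients first and then solve for the gradient coefficients.

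\textit{Paper Organization.}
The model is in Section~\ref{sec:model} and the results are in Section~\ref{sec:main}. Section~\ref{sec:scheme} builds the scheme and Section~\ref{sec:concl} concludes. The appendices contain the remaining proofs.

\textit{Notation.}
We write $[n]=\{1,\dots,n\}$ and $X_{\cJ}=(X_n:n\in\cJ)$, and we set $\binom{x}{y}=0$ for $y<0$ or $y>x$. Entropies are in base $q$. The degree of $p$ in the variable $x$ is $\deg_x p$. A polynomial with a negative degree bound is zero.

\section{System Model}
\label{sec:model}
The gradients $g=(g_1,\dots,g_{\sK})$ are independent and uniform on $\Fq^{\sL}$. The user wants $\gs=\sum_k g_k$. Each $\sS$-subset $\cV\subseteq[\sN]$ of servers holds a key $Q_{\cV}$. The keys are independent of each other and of $g$.

\textit{Data Assignment}:
Dataset $k$ is stored at a given set $\cD_k\subseteq[\sN]$ with $|\cD_k|\ge\sM$. The scheme may depend on these sets.

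\textit{Encoding}:
Server $n$ sends a message $X_n$, which is an arbitrary function of $(g_k:n\in\cD_k)$ and $(Q_{\cV}:n\in\cV)$.

\textit{Decoding}:
We require $H(\gs\mid X_{\cU})=0$ for every $\cU\subseteq[\sN]$ with $|\cU|=\sNr$.

\textit{Security}:
A set $\cT$ of servers knows
\[
\Omega_{\cT}=\big((g_k:\cD_k\cap\cT\ne\emptyset),\,(Q_{\cV}:\cV\cap\cT\ne\emptyset)\big).
\]
For every $\cT\subseteq[\sN]$ with $|\cT|\le\sT$ we require
\begin{equation}
I\big(X_{[\sN]};g\mid \gs,\Omega_{\cT}\big)=0. \label{eq:sec}
\end{equation}

A pair $(\sR,\eta)$ of communication cost and key size is \emph{achievable} for an assignment if, for some $\sL$, there is such a scheme in which every message has at most $\sR\sL$ symbols and every key satisfies $H(Q_{\cV})\le\eta\sL$. Grouping symbols lets us work over any extension field of $\Fq$, so in the constructions we may take $q$ large.

Throughout, let
\[
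\sE=\sN-\sNr,\qquad \sA=\max\{\sN-\sT,\ \sM+1\},
\]
and assume $\sE<\sM<\sN$. If $\sM\le\sE$, the stragglers may hold all copies of a dataset. If $\sM=\sN$, every server knows $\gs$ and no key is needed.

Without security, the optimal cost under linear coding is $\sR_{\rm n}=1/(\sM-\sE)$ when the minimum replication is $\sM$~\cite{jahani}. The result that we improve is the following.

\begin{lemma}[{\cite[Theorems 1 and 2]{you}}]
For $\sT=0$ and $\sS\ge\sE+2$, the cost
\begin{equation}
\frac{\binom{\sN}{\sS}-\binom{\sM}{\sS}}
{\big(\binom{\sN}{\sS}-\binom{\sM}{\sS}\big)\sNr-\binom{\sN}{\sS}(\sN-\sM)} \label{eq:old}
\end{equation}
is achievable for every assignment. It equals $\sR_{\rm n}$ if $\sS>\sM$ and is at most $2\sR_{\rm n}$ otherwise.
\end{lemma}

\section{Main Results}
\label{sec:main}
Define
\begin{equation}
\sigma_0=\frac{\binom{\sM}{\sS}-\binom{\sE}{\sS}}{\sM-\sE},\qquad
\sigma_1=\frac{\binom{\sA}{\sS}-\binom{\sM}{\sS}}{\sA-\sM}. \label{eq:sigma}
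\end{equation}
By Pascal's rule, $\sigma_0$ and $\sigma_1$ are the averages of $\binom{j}{\sS-1}$ over $\sE\le j<\sM$ and over $\sM\le j<\sA$, respectively. This sequence is nondecreasing, and $\binom{\sA-1}{\sS-1}>\binom{\sA-2}{\sS-1}$ if $2\le\sS\le\sA$. Hence $\sigma_1>\sigma_0$ for such $\sS$. The first theorem is proved in Section~\ref{sec:scheme}.

\begin{theorem}[Achievable Rates]
\label{thm:ach}
Let $\sE<\sM<\sN$ and $2\le\sS\le\sA$. For every $\sK$ and every assignment with all $|\cD_k|\ge\sM$, a linear scheme achieves
\begin{equation}
\sR^*=\frac{\sigma_1}{(\sM-\sE)(\sigma_1-\sigma_0)},\qquad
\eta^*=\frac{\sR^*}{\sigma_1}. \label{eq:main}
\end{equation}
\end{theorem}

The matching converse is proved in Appendix~\ref{app:conv}.

\begin{theorem}[Optimality]
\label{thm:conv}
Let $\sE<\sM<\sN$. Suppose that there is a set $\cA$ of $\sA$ servers such that every $\sM$-subset of $\cA$ equals some $\cD_k$. If $2\le\sS\le\sA$, every achievable pair satisfies $\sR\ge\sR^*$ and $\eta\ge\eta^*$. If $\sS=1$ or $\sS>\sA$, no pair is achievable.

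Consequently, for $\sK\ge\binom{\sA}{\sM}$, the set of pairs achievable for all assignments is $\{\sR\ge\sR^*,\ \eta\ge\eta^*\}$ if $2\le\sS\le\sA$, and is empty otherwise.
\end{theorem}

To compare with~\eqref{eq:old}, rewrite the cost as
\begin{equation}
\frac1{\sR^*}=(\sA-\sE)-(\sA-\sM)\,
\frac{\binom{\sA}{\sS}-\binom{\sE}{\sS}}{\binom{\sA}{\sS}-\binom{\sM}{\sS}}. \label{eq:alt}
\end{equation}

\emph{No collusion.} Here $\sA=\sN$. For $\sS>\sE$, \eqref{eq:alt} gives~\eqref{eq:old}, so the scheme of~\cite{you} is exactly optimal in the worst case. The feasibility condition $\sS\ge\sE+2$ stated in~\cite{you} is not necessary, since the user can discard symbols whose keys do not cancel. For $2\le\sS\le\sE$, the denominator of~\eqref{eq:old} increases by $(\sN-\sM)\binom{\sE}{\sS}$. For example, at $(\sN,\sNr,\sM,\sS)=(4,2,3,2)$ that denominator is zero, while $\sR^*=3$.

\emph{Collusion.} For $\sM<\sS\le\sA$ we have $\sigma_0=0$, so collusion costs no communication. For $2\le\sS\le\sM$, each further colluder strictly raises $\sR^*$ until $\sT=\sN-\sM-1$. From then on, one scheme resists any number of colluders. The case $\sM=1$, $\sNr=\sN$, $\sT\le\sN-2$ gives $\sR^*=1$ and $\eta^*=(\sN-\sT-1)/\binom{\sN-\sT}{\sS}$, which is the region of~\cite[Theorem 2]{zhao}.

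The factor $2$ of~\cite{you} also improves, even with collusion.

\begin{corollary}
If $\max\{2,\sE+1\}\le\sS\le\sM<\sN$, then for every $\sT$,
\[
\sR_{\rm n}<\sR^*\le\frac{\sS}{\sS-1}\,\sR_{\rm n}.
\]
The upper bound is attained when $\sS=\sE+1$ and $\sA=\sM+1$.
\end{corollary}
\begin{IEEEproof}
We have $\sR^*/\sR_{\rm n}=1/(1-\sigma_0/\sigma_1)$ and
\[
0<\sigma_0=\frac{\binom{\sM}{\sS}}{\sM-\sE}\le\frac{\binom{\sM}{\sS}}{\sM-\sS+1}
=\frac1{\sS}\binom{\sM}{\sS-1}\le\frac{\sigma_1}{\sS}.
\]
Both weak inequalities are equalities in the stated case.
\end{IEEEproof}

A particular assignment may be cheaper than the worst one. The next theorem, proved in Appendix~\ref{app:lp}, gives its exact cost when there are no stragglers and no colluders.

\begin{theorem}[Fixed Assignment]
\label{thm:lp}
Let $\sT=0$ and $\sNr=\sN$, and fix any assignment. Let $\nu$ be the maximum of $\sum_n y_n-\sum_{\cV}z_{\cV}$ over $0\le y_n\le1$ and $z_{\cV}\ge0$, subject to
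\begin{equation}
\sum_{n\in\cJ}y_n\le\sum_{\cV:\cV\cap\cJ\ne\emptyset}z_{\cV}
\quad \forall k,\ \forall\cJ\subseteq[\sN]\setminus\cD_k. \label{eq:lp}
\end{equation}
With unrestricted key size, the minimum communication cost is $1/\nu$ if $\nu>0$. No scheme exists if $\nu=0$.
\end{theorem}

The worked example of~\cite{you} has $\sN=3$, $\sS=2$, $\cD_1=\{2,3\}$ and $\cD_2=\cD_3=\{1,2\}$, and its cost there is $2/3$. Taking $y_1=y_2=y_3=z_{\{1,3\}}=1$ and the other $z_{\cV}=0$ gives $\nu\ge2$, and the constraint for $\cJ=\{1\}$ gives $\nu\le2$. The optimal cost is therefore $1/2$.

\paragraph*{Numerical evaluation}
Table~\ref{tab:num} evaluates~\eqref{eq:main} for one of the systems plotted in~\cite{you}. Only the two starred entries are covered by that paper.

\begin{table}[t]
\centering
\caption{$\sR^*/\sR_{\rm n}$ for $\sN=14$, $\sNr=12$, $\sM=8$.}
\label{tab:num}
\begin{tabular}{c|cccc}
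 & $\sS=2$ & $\sS=3$ & $\sS=4$ & $\sS=6$\\ \hline
$\sT=0$ & $1.750$ & $1.222$ & $1.081^{\star}$ & $1.010^{\star}$\\
$\sT=2$ & $1.900$ & $1.295$ & $1.123$ & $1.021$\\
$\sT\ge5$ & $2.286$ & $1.500$ & $1.263$ & $1.091$
\end{tabular}
\end{table}

\section{Proof of Theorem~\ref{thm:ach}: Achievable Scheme}
\label{sec:scheme}

\subsection{Example: $(\sN,\sNr,\sM,\sS,\sT)=(5,4,2,2,1)$}
Here $\sA=4$, $\sR^*=5/3$ and $\eta^*=2/3$. Identify the servers with five distinct field elements. Consider the $8$-dimensional space of polynomials $F(x,y)$ with $\deg_xF\le1$ and $\deg_yF\le3$. The block of $F$ at server $a$ is the pair
\[
u_a(y)=F(a,y),\qquad v_a(x)=F(x,a).
\]
Since $u_a(a)=v_a(a)$, a block has $5$ symbols. Let $c_F\in\Fq^{25}$ list all five blocks. Each ordered pair $a\ne b$ gives a check $u_a(b)-v_b(a)=0$, which we write as $c_F^{\top}\bphi_{ab}=0$. Let $\lambda(F)\in\Fq^3$ list the coefficients of $xy$, $xy^2$ and $xy^3$.

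\paragraph*{Encoding}
Take $\sL=3$. Any two blocks determine $F$, so there is a $25\times3$ matrix $\bG_k$ that is supported on the blocks in $\cD_k$ and satisfies $c_F^{\top}\bG_k=\lambda(F)^{\top}$ for all $F$. Servers $a$ and $b$ share two uniform symbols $Z_{ab}$ and $Z_{ba}$. Each server sends its block of
\[
X=\sum_k\bG_kg_k+\sum_{a\ne b}\bphi_{ab}Z_{ab}.
\]

\paragraph*{Decoding}
We have $c_F^{\top}X=\lambda(F)^{\top}\gs$. If server $a$ straggles, the user takes $F=(x-a)(y-a)p(y)$ with $\deg p\le2$. The block of $F$ at $a$ is then zero, and $\lambda(F)$ ranges over $\Fq^3$.

\paragraph*{Security}
Suppose that one server colludes. A linear combination of the other four messages is free of unknown keys exactly when its coefficient blocks pass all checks among those four servers. Interpolating the four $v_a$ in $y$ shows that such blocks come from a single $F$. The combination therefore reveals only $\lambda(F)^{\top}\gs$.

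The $20$ vectors $\bphi_{ab}$ have rank $17$. Generic vectors with the same supports would be independent and would leave five key-free combinations instead of eight. The general scheme must create such dependencies for every $\sS$.

\subsection{General scheme}
Take $q\ge\max\{\sN,\binom{\sN}{\sE}\}$ and identify the servers with distinct elements of $\Fq$. Let $\bx=(x_1,\dots,x_{\sS})$. For $i\in[\sS]$, let $\cP_i$ be the space of polynomials $p(\bx)$ that do not involve $x_i$ and satisfy
\begin{equation}
\deg_{x_j}p\le
\begin{cases}\sM-j,& j<i,\\ \sA-j,& j>i.\end{cases} \label{eq:deg}
\end{equation}
Put $\cW=\cP_1\oplus\dots\oplus\cP_{\sS}$ and $r=\dim\cW$. Let
\[
\tau_i=\prod_{j\le i}(\sM-j+1)\prod_{i<j\le\sS}(\sA-j+1).
\]
Then $(\sA-\sM)\dim\cP_i=\tau_{i-1}-\tau_i$, where both sides vanish for $i>\sM+1$. Summing over $i$ gives
\begin{equation}
r=\frac{\tau_0-\tau_{\sS}}{\sA-\sM}=\sS!\,\sigma_1. \label{eq:r}
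\end{equation}

A \emph{word} on a set $\cB$ of servers is a map $c:\cB\to\cW$. We write $c_i(a;\bx)\in\cP_i$ for the $i$th component of $c(a)$. Each ordered tuple $\ba=(a_1,\dots,a_{\sS})$ of distinct servers in $\cB$ defines the \emph{check}
\begin{equation}
\Phi_c(\ba)=\sum_{i=1}^{\sS}\sum_{l=1}^{i}
\frac{c_i(a_l;\ba)}{\prod_{m\le i,\,m\ne l}(a_l-a_m)}. \label{eq:check}
\end{equation}
The inner sum is the divided difference of $c_i(\,\cdot\,;\ba)$ at $a_1,\dots,a_i$. Fix a basis of $\cW$, so that words become column vectors with one block of $r$ symbols per server. Then $\Phi_c(\ba)=c^{\top}\bphi_{\ba}$ for a vector $\bphi_{\ba}$ supported on the blocks of $a_1,\dots,a_{\sS}$.

Let $\cC_{\cB}$ be the space of words on $\cB$ for which all checks inside $\cB$ vanish, and let $\cC=\cC_{[\sN]}$. The following lemma is the core of the construction and is proved in Appendix~\ref{app:code}.

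\begin{lemma}
\label{lem:code}
Let $\sM<\sA\le\sN$ and $\sS\le\sA$.
\begin{enumerate}
\item[(i)] If $|\cB|\ge\sA$, a word of $\cC_{\cB}$ that vanishes at $\sM$ servers is zero.
\item[(ii)] The checks inside any set of at most $\sA$ servers are linearly independent.
\item[(iii)] If $|\cB|\ge\sA$, every word of $\cC_{\cB}$ is the restriction of a word of $\cC$.
\end{enumerate}
\end{lemma}

By (i) and (iii), restriction to any $\sA$-set $\cA$ is an isomorphism from $\cC$ to $\cC_{\cA}$. By (ii) and~\eqref{eq:r},
\[
\dim\cC=\sA r-\sS!\tbinom{\sA}{\sS}=\sM r-\sS!\tbinom{\sM}{\sS}.
\]
For $|\cU|=\sNr$, let $\cC^{\cU}$ consist of the words of $\cC$ that vanish outside $\cU$. By (ii), the restriction of $\cC$ to the other $\sE$ servers has dimension at most $\sE r-\sS!\binom{\sE}{\sS}$. Hence
\begin{equation}
\dim\cC^{\cU}\ge\ell:=\sS!\,(\sM-\sE)(\sigma_1-\sigma_0). \label{eq:ell}
\end{equation}

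We choose a linear map $\lambda:\cC\to\Fq^{\ell}$ with $\lambda(\cC^{\cU})=\Fq^{\ell}$ for every $\cU$. Its $\ell$ coordinates can be chosen one at a time, keeping their restrictions to each $\cC^{\cU}$ independent. By~\eqref{eq:ell}, each $\cU$ excludes a proper subspace of the dual of $\cC$ at each step. There are $\binom{\sN}{\sE}\le q$ such subspaces, and $q$ proper subspaces cannot cover a vector space over $\Fq$.

\emph{Data assignment:}
Set $\sL=\ell$. By (i), a word $c\in\cC$ is a linear function of its blocks in $\cD_k$. So there is an $r\sN\times\ell$ matrix $\bG_k$, supported on those blocks, such that
\begin{equation}
c^{\top}\bG_k=\lambda(c)^{\top}\qquad\forall c\in\cC. \label{eq:G}
\end{equation}
Datasets with the same set $\cD_k$ are given the same matrix. The key $Q_{\cV}$ consists of $\sS!$ independent uniform symbols $Z_{\ba}$, one for each ordering $\ba$ of $\cV$.

\emph{Encoding:}
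The message $X_n$ is the $n$th block of
\begin{equation}
X=\sum_{k}\bG_kg_k+\sum_{\ba}\bphi_{\ba}Z_{\ba}. \label{eq:X}
\end{equation}
The supports of $\bG_k$ and $\bphi_{\ba}$ ensure that server $n$ can compute it.

\emph{Decoding:}
For $c\in\cC$, \eqref{eq:G} gives $c^{\top}X=\lambda(c)^{\top}\gs$. If $c\in\cC^{\cU}$, the left side involves only $X_{\cU}$. Since $\lambda(\cC^{\cU})=\Fq^{\ell}$, the user recovers $\gs$.

{\bf Proof of security.}
Fix $\cT$ with $|\cT|\le\sT$ and put $\cB=[\sN]\setminus\cT$. Subtracting from~\eqref{eq:X} the terms determined by $\Omega_{\cT}$ leaves
\[
Y=\sum_{k:\cD_k\subseteq\cB}\bG_kg_k+\sum_{\ba\text{ inside }\cB}\bphi_{\ba}Z_{\ba},
\]
which we regard as a vector in $\Fq^{r|\cB|}$. The second sum is independent of $(g,\Omega_{\cT})$. It is uniform on the span of the checks inside $\cB$, which is $\cC_{\cB}^{\perp}$. The vector $g'=\sum_{k:\cD_k\subseteq\cB}g_k$ is determined by $(\gs,\Omega_{\cT})$. So~\eqref{eq:sec} follows if the law of $Y$ given $(g,\Omega_{\cT})$ depends only on $g'$.

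Suppose that $|\cB|\ge\sA$. By (iii), each $c\in\cC_{\cB}$ extends to some $\hat c\in\cC$, and~\eqref{eq:G} gives $c^{\top}Y=\lambda(\hat c)^{\top}g'$. These values determine the coset of $\cC_{\cB}^{\perp}$ on which $Y$ is uniform. That coset therefore depends only on $g'$.

Suppose that $|\cB|<\sA$. Since $|\cB|\ge\sN-\sT$, we have $\sA=\sM+1$ and $|\cB|\le\sM$. Every $k$ in the first sum then has $\cD_k=\cB$. That sum is either empty or equal to $\bG g'$ for one common matrix $\bG$. This proves~\eqref{eq:sec}.

{\bf Communication cost.}
By~\eqref{eq:r} and~\eqref{eq:ell}, the cost is $r/\ell=\sR^*$ and the key size is $\sS!/\ell=\eta^*$. \hfill$\square$

\section{Conclusion}
\label{sec:concl}
We determined the worst-case communication cost and key size of secure gradient coding with uncoded groupwise keys, for $\sK\ge\binom{\sA}{\sM}$, all group sizes and any number of colluders. One scheme minimizes both rates. For individual assignments we determined the communication cost when $\sT=0$ and $\sNr=\sN$. With stragglers or colluders, the optimum of a general individual assignment remains open, as does the worst case for $\sK<\binom{\sA}{\sM}$.

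\appendices

\section{Optimality Proof}
\label{app:conv}
We prove Theorem~\ref{thm:conv}. As in~\cite{zhao}, we begin by conditioning on a set of colluders. Let $\cT=[\sN]\setminus\cA$, so that $|\cT|\le\sT$, and write $\Omega=\Omega_{\cT}$. For $\cJ\subseteq\cA$ define
\[
f(\cJ)=H(X_{\cJ}\mid\Omega),\qquad h(\cJ)=H(X_{\cJ}\mid\Omega,g).
\]
Let $f_j$ and $h_j$ be their averages over the $j$-subsets of $\cA$. Put $t=\sA-\sM$ and $u=\sA-\sE$, so that $1\le t<u\le\sA$.

\subsection{Consequences of security and decoding}
By~\eqref{eq:sec},
\begin{equation}
f(\cJ)-h(\cJ)=I(X_{\cJ};g\mid\Omega)=I(X_{\cJ};\gs\mid\Omega). \label{eq:fh}
\end{equation}
If $|\cJ|=t$, some dataset has $\cD_k=\cA\setminus\cJ$. The pair $(X_{\cJ},\Omega)$ is a function of the keys and of the gradients other than $g_k$. Since $g_k$ is uniform and independent of these, $\gs$ is independent of $(X_{\cJ},\Omega)$, and~\eqref{eq:fh} is zero.

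If $|\cJ|=u$, then $|\cJ\cup\cT|=\sNr$. As $\Omega$ determines $X_{\cT}$, decodability shows that~\eqref{eq:fh} equals $H(\gs\mid\Omega)=\sL$. Thus $f_t=h_t$ and $f_u=h_u+\sL$.

Han's inequality~\cite{han} states that the average entropy of a $j$-subset of variables, divided by $j$, is nonincreasing in $j$. Applying it conditionally on $\Omega$ gives $f_u/u\le f_t/t$, so
\begin{equation}
\sL\le\frac ut\,h_t-h_u. \label{eq:han}
\end{equation}
If $\sS>\sA$, then $\Omega$ contains every key. Hence $h=0$, contradicting~\eqref{eq:han}. From now on, $\sS\le\sA$.

\subsection{The contribution of each key}
Order the $\sS$-subsets of $\cA$ arbitrarily, and let $Q_{<\cV}$ denote the keys that precede $Q_{\cV}$. Define
\[
h_{\cV}(\cJ)=I(X_{\cJ};Q_{\cV}\mid\Omega,g,Q_{<\cV}).
\]
The messages are determined by $g$, $\Omega$ and these keys. The chain rule therefore gives
\begin{equation}
h(\cJ)=\sum_{\cV\subseteq\cA}h_{\cV}(\cJ). \label{eq:chain}
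\end{equation}
Each $h_{\cV}$ is nondecreasing under inclusion and is at most $\eta\sL$. It vanishes when $\cJ\cap\cV=\emptyset$. Indeed, $X_{\cJ}$ is then a function of $g$ and the other keys, and these are jointly independent of $Q_{\cV}$.

The next lemma is a form of the LYM property of the sets that meet a fixed set~\cite{griggs}. We include a proof by the log-concavity argument of~\cite{efron}.

\begin{lemma}
\label{lem:mono}
Let $\cV\subseteq\cA$ be an $\sS$-set. For $j\in[\sA]$, let $\cJ_j$ be uniform among the $j$-subsets of $\cA$ that meet $\cV$. If $\psi$ is nondecreasing under inclusion, then $\mathbb{E}\,\psi(\cJ_j)$ is nondecreasing in $j$.
\end{lemma}
\begin{IEEEproof}
Let $\alpha_j=|\cJ_j\cap\cV|$ and $\beta_j=j-\alpha_j$. Then $\Pr(\alpha_j=a)$ is proportional to $\gamma(a)\delta(j-a)$, where $\gamma(a)=\binom{\sS}{a}\mathbf 1\{a\ge1\}$ and $\delta(b)=\binom{\sA-\sS}{b}$. Both sequences are log-concave with interval support. Thus $\delta(z)\delta(y+1)\ge\delta(y)\delta(z+1)$ for all integers $y<z$, and likewise for $\gamma$. For $a<a'$, taking $y=j-a'$ and $z=j-a$ gives
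\begin{multline*}
\Pr(\alpha_j=a)\Pr(\alpha_{j+1}=a')\\
\ge\Pr(\alpha_j=a')\Pr(\alpha_{j+1}=a).
\end{multline*}
Summing over $a\le x<a'$ yields $\Pr(\alpha_{j+1}>x)\ge\Pr(\alpha_j>x)$ for all $x$. Exchanging $\gamma$ and $\delta$ gives the same statement for $\beta$. So $\alpha_{j+1}$ lies between $\alpha_j$ and $\alpha_j+1$ in the stochastic order.

Generate $\alpha_j$ and $\alpha_{j+1}$ as quantiles of one uniform variable. Then $\alpha_j\le\alpha_{j+1}$ and $\beta_j\le\beta_{j+1}$ hold together. Take initial segments of these lengths in independent uniform orderings of $\cV$ and $\cA\setminus\cV$. This couples the two sets so that $\cJ_j\subseteq\cJ_{j+1}$.
\end{IEEEproof}

\subsection{Completing the bound}
A $j$-subset of $\cA$ meets $p_j=\binom{\sA}{\sS}-\binom{\sA-j}{\sS}$ of the groups inside $\cA$. By symmetry, a uniform $j$-subset meets a fixed group with probability $p_j/\binom{\sA}{\sS}$. By~\eqref{eq:chain},
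\[
\frac{h_j}{p_j}=\binom{\sA}{\sS}^{-1}\sum_{\cV\subseteq\cA}
\mathbb{E}\big[h_{\cV}(\cJ)\,\big|\,\cJ\cap\cV\ne\emptyset\big],
\]
where $\cJ$ is a uniform $j$-subset. Lemma~\ref{lem:mono} now gives $h_u/p_u\ge h_t/p_t$.

By~\eqref{eq:sigma}, $p_t=t\sigma_1$ and $p_u=t\sigma_1+(\sM-\sE)\sigma_0$. Substituting in~\eqref{eq:han} and using $u=t+\sM-\sE$, we obtain
\begin{equation}
\sL\le\Big(\frac ut-\frac{p_u}{p_t}\Big)h_t
=\frac{(\sM-\sE)(\sigma_1-\sigma_0)}{t\sigma_1}\,h_t. \label{eq:final}
\end{equation}
If $\sS=1$, then $\sigma_0=\sigma_1=1$, and~\eqref{eq:final} is impossible. Otherwise, the bound $h_t\le t\sR\sL$ gives $\sR\ge\sR^*$, and the bound $h_t\le p_t\eta\sL$ gives $\eta\ge\eta^*$.

An assignment satisfying the hypothesis exists whenever $\sK\ge\binom{\sA}{\sM}$. With Theorem~\ref{thm:ach}, this proves the last statement of Theorem~\ref{thm:conv}. \hfill$\square$

\section{Proof of Lemma~\ref{lem:code}}
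\label{app:code}
We use the following \emph{grid principle}. Suppose that points are generated one coordinate at a time, and that the $j$th coordinate has more than $d_j$ possible values for every choice of the earlier coordinates. Then a polynomial with degree at most $d_j$ in each variable $x_j$ that vanishes at all these points is zero. To see this, fix all coordinates but the last. The resulting univariate polynomial has too many roots, so its coefficients vanish. Now apply induction to those coefficients.

\subsection{Proof of (i)}
Let $c\in\cC_{\cB}$ vanish on an $\sM$-set $\cD$. Since $\sA>\sM$, every server of $\cB$ lies in an $\sA$-subset of $\cB$ that contains $\cD$. We may therefore assume $|\cB|=\sA$.

We show that $c_i=0$ by descending induction on $i$. Suppose that $c_{i'}=0$ for all $i'>i$, and that $\cP_i\ne\{0\}$. Fix $a\in\cB\setminus\cD$. Consider the tuples $\ba$ of distinct servers in $\cB$ with $a_1,\dots,a_{i-1}\in\cD$ and $a_i=a$. In~\eqref{eq:check}, all terms with $l<i$ vanish because $a_l\in\cD$. The terms that involve $c_{i'}$ with $i'>i$ vanish by induction. The one remaining term gives $c_i(a;\ba)=0$.

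The coordinate $a_j$ has $\sM-j+1$ choices for $j<i$ and $\sA-j+1$ choices for $j>i$. By~\eqref{eq:deg} and the grid principle, $c_i(a;\bx)=0$.

\subsection{Proof of (ii)}
It suffices to treat a set $\cA$ of exactly $\sA$ servers. For words with $c_2=\dots=c_{\sS}=0$, the check is $\Phi_c(\ba)=c_1(a_1;\ba)$. By the grid principle, the map from these words to their lists of check values is injective. Its domain has dimension $\sA\dim\cP_1=\sS!\binom{\sA}{\sS}$, which is the number of checks. The map is thus onto, so the checks are independent.

\subsection{Proof of (iii)}
It suffices to extend a word on an $\sA$-set $\cA$. For larger $\cB$, extend the restriction to some $\cA\subseteq\cB$. By (i), the extension agrees with the given word on all of $\cB$.

Let $\xi$ be a new variable. For $w=(w_1,\dots,w_{\sS})$ with $w_i(\xi;\bx)\in\cP_i[\xi]$, define
\begin{equation}
\Phi_w(\bx)=\sum_{i=1}^{\sS}\sum_{l=1}^{i}
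\frac{w_i(x_l;\bx)}{\prod_{m\le i,\,m\ne l}(x_l-x_m)}. \label{eq:poly}
\end{equation}
This is a polynomial in $\bx$, because a divided difference of a power of $\xi$ is a polynomial in the nodes.

\emph{Claim.} For every word $c$ on $\cA$, there is a $w$ with $w_i(a;\bx)=c_i(a;\bx)$ for all $a\in\cA$ and all $i$, such that
\begin{equation}
\deg_{x_j}\Phi_w\le\sA-j\qquad\forall j\in[\sS]. \label{eq:goal}
\end{equation}

The claim implies (iii). If $c\in\cC_{\cA}$, then $\Phi_w$ vanishes at all tuples of distinct elements of $\cA$. By~\eqref{eq:goal} and the grid principle, $\Phi_w$ is the zero polynomial. Evaluating $w$ at all $\sN$ servers then gives a word of $\cC$ that extends $c$.

To prove the claim, start from any $w$ that interpolates $c$. We enforce~\eqref{eq:goal} for $j=\sS,\sS-1,\dots,1$ in turn. Suppose that it holds for all indices greater than $j$. Put
\begin{gather*}
\pi(\xi)=\prod_{a\in\cA}(\xi-a),\qquad \Delta=\prod_{m<j}(x_j-x_m),\\
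\Psi_w=\sum_{i\ge j}\frac{w_i(x_j;\bx)}{\prod_{j<m\le i}(x_j-x_m)}.
\end{gather*}
The terms of~\eqref{eq:poly} with $l=j$ sum to $\Psi_w/\Delta$.

Regard all expressions as rational functions of $x_j$ over the field generated by the other variables. The degree of such a function is the degree of its numerator minus that of its denominator. Write $\langle\cdot\rangle$ for the polynomial part, which is additive and vanishes exactly on functions of negative degree.

Every element of every $\cP_i$ has degree at most $\sA-j$ in $x_j$. Hence so does every term of~\eqref{eq:poly} with $l\ne j$. It follows that $\Delta\Phi_w-\Psi_w$ has degree at most $\sA-1$. Since $\deg\pi=\sA$, we have, for every $w$,
\begin{equation}
\rho:=\Big\langle\frac{\Delta\Phi_w}{\pi(x_j)}\Big\rangle
=\Big\langle\frac{\Psi_w}{\pi(x_j)}\Big\rangle. \label{eq:rho}
\end{equation}

Long division in $x_j$ by a monic polynomial that does not involve $x_m$ produces a polynomial quotient and does not raise the degree in $x_m$. We apply this to both expressions in~\eqref{eq:rho}.
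\begin{itemize}
\item Let $m>j$. Neither $\Delta$ nor $\pi(x_j)$ involves $x_m$. The first expression and the induction hypothesis give $\deg_{x_m}\rho\le\sA-m$.
\item Let $m<j$. In the second expression, each numerator $w_i(x_j;\bx)$ has $i\ge j>m$, so its degree in $x_m$ is at most $\sM-m$. The denominators are monic in $x_j$ and do not involve $x_m$. Hence $\deg_{x_m}\rho\le\sM-m$.
\end{itemize}
These are exactly the bounds~\eqref{eq:deg} for $\cP_j$. Renaming $x_j$ as $\xi$ therefore turns $\rho$ into an element $\tilde\rho$ of $\cP_j[\xi]$.

Replace $w_j$ by $w_j-\pi(\xi)\tilde\rho$. The values on $\cA$ do not change. The function $\Psi_w$ decreases by $\pi(x_j)\rho$, so both sides of~\eqref{eq:rho} are zero for the new $w$. Thus $\deg_{x_j}(\Delta\Phi_w)\le\sA-1$, which gives $\deg_{x_j}\Phi_w\le\sA-j$.

Finally, $\Phi_w$ has changed by the divided difference of $\pi\tilde\rho$ at $x_1,\dots,x_j$. This has degree at most $\sA-m$ in $x_m$ for each $m>j$, so the bounds obtained earlier still hold. The claim follows. \hfill$\square$

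\section{Proof for a Fixed Assignment}
\label{app:lp}
We prove Theorem~\ref{thm:lp}.

\subsection{Converse}
Define $f$, $h$ and $h_{\cV}$ as in Appendix~\ref{app:conv}, with $[\sN]$ in place of $\cA$ and with $\Omega$ empty. Equations~\eqref{eq:fh} and~\eqref{eq:chain} do not depend on the assignment. Set
\[
y_n=\frac{H(X_n\mid X_1,\dots,X_{n-1})}{\sR\sL},\qquad
z_{\cV}=\frac{h_{\cV}([\sN])}{\sR\sL}.
\]
Then $0\le y_n\le1$ and $z_{\cV}\ge0$. If $\cJ\cap\cD_k=\emptyset$, then $X_{\cJ}$ is independent of $\gs$, so $f(\cJ)=h(\cJ)$ by~\eqref{eq:fh}. Therefore
\[
\sR\sL\sum_{n\in\cJ}y_n\le f(\cJ)=h(\cJ)\le\sR\sL\sum_{\cV:\cV\cap\cJ\ne\emptyset}z_{\cV},
\]
which is~\eqref{eq:lp}. By~\eqref{eq:fh} and decodability, the objective equals $(f([\sN])-h([\sN]))/(\sR\sL)=1/\sR$. Hence $\nu\ge1/\sR$.

\subsection{Achievability}
The program is feasible and bounded, so it has a rational optimizer. Let $d$ be a common denominator, and suppose that $\nu>0$. Form a matrix with $dy_n$ rows for each server $n$ and $dz_{\cV}$ columns for each group $\cV$. An entry is an independent indeterminate if $n\in\cV$ and is zero otherwise.

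For each $k$, \eqref{eq:lp} is Hall's condition for matching the rows of the servers outside $\cD_k$ to distinct columns through nonzero entries. Some square minor on these rows is thus a nonzero polynomial. Over a large enough field, one choice of the entries makes these minors nonzero for all $k$.

Let $\cC$ be the left null space of the resulting matrix. Then $\ell:=\dim\cC\ge d\nu$, and a word of $\cC$ that vanishes on the blocks in $\cD_k$ is zero. Choose an isomorphism $\lambda:\cC\to\Fq^{\ell}$, and choose $\bG_k$ as in~\eqref{eq:G}. Use the transmission~\eqref{eq:X} with the columns of the matrix in place of the $\bphi_{\ba}$, each carrying one uniform key symbol of its group.

We have $c^{\top}X=\lambda(c)^{\top}\gs$ for all $c\in\cC$, so the user decodes $\gs$. Given $g$, the vector $X$ is uniform on the coset of $\cC^{\perp}$ specified by these values. That coset depends only on $\gs$, so the scheme is secure. Each message has at most $d$ symbols, and the cost is at most $d/\ell\le1/\nu$. \hfill$\square$

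\end{document}
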